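# Thresholds and lengths of random semigraphoid inferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each elementary conditional independence statement over $n$ elements is accepted independently with probability $p$, and the semigraphoid axiom is applied in rounds. This inference has a phase transition at $p=n^{-3+o(1)}$. For $p\leqslant cn^{-3}$ it increases the expected number of statements only by a factor $1+O(1/n)$. For $Cn^{-3}\ln^7n\leqslant p\leqslant n^{-2}$ it yields almost all statements with high probability, and the number of rounds needed to obtain half of them is $1/(n^2p)$ up to powers of $\ln n$. For graphoids the threshold is $2^{-(1+o(1))\sqrt n}$, and for compositional graphoids it is $2^{-(1+o(1))\sqrt{2n}}$.

## 1. Introduction

Let $\mathcal R(\widehat n)$ consist of the *couples* $(ij|K)$, where $ij$ is a two-element subset of $\widehat n=\{1,\dots,n\}$ and $K\subseteq\widehat n-ij$. A *semigraphoid* is a set of couples closed under the rule

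$$(ij|kL),\ (ik|L)\ \Longrightarrow\ (ik|jL),\ (ij|L).\tag{1}$$

This is the elementary form of the axioms of conditional independence [9]. Following Matúš [7], one *step* of inference applies (1) in all possible ways at once. The set obtained from $\mathcal L$ in $r$ steps is $\mathcal L^{(r)}$, the closure is $\mathfrak c(\mathcal L)=\mathcal L^{(\infty)}$, and the *length* $s_{\mathcal L}$ is the number of steps needed to reach it. A carefully arranged set with $s_{\mathcal L}=2^{n-2}-1$ was found in [7].

We ask how much can be inferred from a typical set of given density, and how fast. Questions of this kind seem to have been examined only by experiment, cf. [2]. Let $\mathcal L$ contain each couple independently with probability $p$. The answers are governed by

$$\tau=\frac1{n^2p},$$

for which the expected cardinality of $\mathcal L$ is about $2^{n-3}/\tau$.

A couple is a conclusion of only $2(n-2)$ instances of (1), which suggests a threshold near $p=1/n$. In fact the exponent is three. For $p\leqslant cn^{-3}$ the inference adds almost nothing, see Section 4. For $Cn^{-3}\ln^7n\leqslant p\leqslant n^{-2}$ it gives almost all couples, and both the number of steps needed for this and the width of the two ranges of $|K|$ that escape it equal $\tau$ up to powers of $\ln n$, see Section 7. Thus $O(2^n\ln^7n/n)$ random conditional independences imply almost all the others. The number of steps until the very last couple appears is bounded polynomially here only for $p\geqslant Cn^{-2}\ln^3n$. Section 8 shows that the intersection or composition axiom lowers the threshold below every power of $1/n$, and determines its logarithm asymptotically.

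Juxtaposition of sets means union and binds more strongly than difference. The number $n$ is always large, and *whp* means with probability tending to one. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large. Inessential rounding is omitted.

## 2. Semigraphoids and the cube

Couples can be identified with the squares of the cube $2^{\widehat n}$, cf. [8]. The *corners* of $(ij|K)$ are its *bottom* $K$, its *sides* $iK$ and $jK$, and its *top* $ijK$. Its *level* is $|K|$. Two couples are *neighbours* if they are the premises of an instance of (1), that is, if they are adjacent in the colored graph of [7]. Neighbours share an edge of the cube. The duality $(ij|K)\mapsto(ij|\widehat n-ijK)$ preserves (1) and the distribution of the random set.

A family of sets is *hereditary* if it is closed under taking subsets. Two such families can serve as a barrier to inference. In this section and the next, $\mathcal L$ is arbitrary.

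**Lemma 1.** *Let $\mathcal A$ and $\mathcal B$ be hereditary families such that, for all $e\in\mathcal L$,*

(a) *proper subsets of members of $\mathcal A$ belong to $\mathcal B$;*

(b) *if the bottom of $e$ is in $\mathcal B$ then both its sides are in $\mathcal B$;*

(c) *if a side of $e$ is in $\mathcal A$ then its top is in $\mathcal A$;*

(d) *if the bottom of $e$ is in $\mathcal B$ and $e$ has a neighbour in $\mathcal L$ then its top is in $\mathcal A$.*

*Then the set $\mathcal M$ of couples that belong to $\mathcal L$, or have top in $\mathcal A$, or have bottom outside $\mathcal B$, is a semigraphoid.*

*Proof.* Let $e=(ik|L)$ and $f=(ij|kL)$ be in $\mathcal M$. If $L\notin\mathcal B$ or $ijkL\in\mathcal A$, both conclusions of (1) are in $\mathcal M$. Suppose neither holds. Then $e\in\mathcal L$ or $ikL\in\mathcal A$, so $kL\in\mathcal B$ by (b) or (a). Hence $f\in\mathcal L$. Now (d) in the first case, and (c) in the second, give $ijkL\in\mathcal A$, a contradiction. $\square$

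## 3. Witnesses of inference

When no barrier protects a couple, there is a closed path through $\mathcal L$ that descends freely but climbs only along couples. This idea comes from Lipschitz percolation [5]. The difficulty here is that a path may climb twice along the same couple. We show that its couples can nevertheless be described by three elements of $\widehat n$ each.

Start at a vertex $S$ of the cube. A *move* leads from a face already reached either to one of its facets (a *descent*), or from a vertex or edge to an incident face of dimension one larger (an *ascent*). A set of $w$ couples is *$(S,Z)$-tight* if all its squares can be reached by at most $7w$ moves altogether, of which at most $3w$ are ascents, all in directions from $Z\subseteq\widehat n$. The moves form a rooted tree, there are at most $4^m$ rooted plane trees with $m$ edges, and a descent offers at most four choices. Therefore

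$$\text{at most }(C|Z|^3)^w\text{ sets of $w$ couples are $(S,Z)$-tight.}\tag{2}$$

Write $Z_{\mathcal W}$ for the union of the pairs $ij$ over $(ij|K)\in\mathcal W$.

**Lemma 2.** *Let $(ab|K)\in\mathfrak c(\mathcal L)-\mathcal L$ and let $W\geqslant2$ be an integer. There are a set $\mathcal W\subseteq\mathcal L$ of $w$ couples, $2\leqslant w\leqslant W$, and corners $S,S'$ of its couples, such that $|S|\leqslant|K|$ and $\mathcal W$ is $(S,\,Z_{\mathcal W}\cup(S-S'))$-tight. If $w<W$, then $ab\subseteq Z_{\mathcal W}$, and $S,S'$ agree with $K$ outside $Z_{\mathcal W}$.*

*Proof.* **Clusters.** For $e,f\in\mathcal L$, draw a *link* between them if a side of $e$ is the bottom of $f$, and another if the top of $e$ is a side of $f$. Links join consecutive levels, and two couples are joined by two links exactly when they are neighbours. A component of this multigraph is a *cluster* if it contains a cycle, two parallel links counting as a cycle. Couples outside clusters are *thin*.

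Consider a cluster of $k$ couples, and put $\delta=1$ if it contains two neighbours and $\delta=0$ otherwise. If $\delta=0$, its cycle contains two couples of equal level. Hence the cluster occupies at most $k-1+\delta$ consecutive levels. The cardinality of any of its tops thus exceeds that of any of its bottoms by at most $k+\delta$.

**Passages.** A *passage* has a *site*, an *entry* $I$ and an *exit* $O$, and is of one of three types:

1. the site is a thin couple, $I$ is its bottom and $O$ is one of its sides;
2. the site is a thin couple, $I$ is one of its sides and $O$ is its top;
3. the site is a cluster, $I$ is the bottom of a member and $O$ is the top of a member.

Types 2 and 3 are *strong*. A passage $P'$ with entry $I'$ *may follow* a passage $P$ with exit $O$ if $I'\subseteq O$, subject to two restrictions. If $P'$ has type 2, then $P$ must be strong. If $P$ is strong and $P'$ does not have type 2, then $I'\neq O$.

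A *route* is a sequence of passages, each of which may follow its predecessor, whose first term has type 1 or 3 and entry contained in $K$. Let $\mathcal A$ consist of the subsets of exits of strong passages on routes. Let $\mathcal B$ consist of the subsets of $K$, the subsets of exits of type 1 passages on routes, and the proper subsets of members of $\mathcal A$.

Every passage of type 1 or 3 with entry in $\mathcal B$ lies on a route, and so does every passage of type 2 with entry in $\mathcal A$. This gives (b) and (c) for thin couples, which have no neighbours in $\mathcal L$. For a couple in a cluster, a side in $\mathcal A$ forces the bottom into $\mathcal B$, and the bottom in $\mathcal B$ forces the top into $\mathcal A$. So (a)–(d) hold. Since $K\in\mathcal B$, Lemma 1 gives $abK\in\mathcal A$.

Take a shortest route ending in a strong passage whose exit contains $abK$. No two of its passages have the same site and type, since otherwise the entry of the earlier could be combined with the exit of the later. Its first strong passage has type 3, so its sites contain at least two couples. Its first passage may follow its last, so it can be read cyclically.

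**Choice of $\mathcal W$.** Number the cycle $P_1,P_2,\dots$ starting from an entry $S=I_1$ of least cardinality. Then $|S|\leqslant|K|$. Let $P_1,\dots,P_m$ be the shortest initial segment whose sites contain at least $W$ couples, or the whole cycle if there is no such segment. If there are more than $W$ couples, the last site is a cluster. Shrink it to a connected part containing a couple with bottom $I_m$, so that exactly $W$ couples remain. Let $\mathcal W$ be the resulting set and put $S'=I_m$.

An element outside $Z_{\mathcal W}$ belongs to all corners at a given site or to none, because linked couples share a corner. Along the segment it can therefore only be lost. Consequently $O_t-I_{t+1}\subseteq Z_{\mathcal W}\cup(S-S')$ for $t<m$. If $w<W$, the argument applies around the whole cycle, with $abK\supseteq K$ inserted between the original last exit and first entry. All these sets then agree outside $Z_{\mathcal W}$, which proves the last assertion of the lemma.

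**Tightness.** Put $d_t=|O_t-I_{t+1}|$ for $t<m$. Since $|I_m|\geqslant|I_1|$,

$$\sum_{t<m}d_t\leqslant\sum_{t<m}(|O_t|-|I_t|)\leqslant w+\Delta+v,$$

where $\Delta$ is the sum of $\delta$ over the unshrunk clusters among the sites, and $v$ is the number of thin couples passed twice.

Form a connected multigraph on the sites, joining the sites of $P_t$ and $P_{t+1}$ by an edge of weight $d_t$. Suppose $d_t=0$. By the two restrictions, either $P_t$ has type 1 and its exit is a bottom, or $P_{t+1}$ has type 2 and its entry is a top. In both cases the edge is a link at a thin couple, so both its ends are thin. This link determines the site and type of $P_{t+1}$, so no link occurs twice. Thus the edges of weight zero form a forest. Extend it to a spanning tree. Exactly $v$ edges are omitted, each of positive weight, so the tree has total weight $D\leqslant w+\Delta$.

Now reach the squares of $\mathcal W$ from $S$ along this tree. An edge of weight $d$ takes $d$ ascents and $d$ descents, in whichever direction it is traversed. A square is reached from a corner by two ascents. Inside a cluster use a spanning tree of links, including a link between neighbours if $\delta=1$. That link needs only one ascent, through the common edge. In total there are at most $2w-\Delta+D\leqslant3w$ ascents and at most $2w+D\leqslant4w$ descents. All directions lie in $Z_{\mathcal W}\cup(S-S')$. $\square$

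## 4. Stalled semigraphoid inference

From now on $\mathcal L$ is random. One estimate covers low density, few steps and extreme levels.

**Theorem 1.** *Let $(ab|K)$ be a couple and $1\leqslant r\leqslant\infty$. If*

$$\min\{\,n,\ r\ln n,\ (|K|+1)\ln n,\ (n-|K|-1)\ln n\,\}\leqslant c\tau,$$

*then $(ab|K)\in\mathcal L^{(r)}-\mathcal L$ with probability at most $Cp/\tau$. In particular, for $p\leqslant cn^{-3}$,*

$$\mathbb E\,|\mathfrak c(\mathcal L)|\leqslant(1+C/n)\,\mathbb E\,|\mathcal L|.$$

*Proof.* By duality, assume that the minimum is attained by one of the first three terms. Let $W$ be the minimum rounded up, so $\ln n\leqslant W\leqslant\min\{n,2c\tau\}$.

The bottoms of the couples in (1) are at Hamming distance at most two from each other. An inference of $(ab|K)$ in $r$ steps therefore uses only couples of $\mathcal L$ whose corners are within distance $2r+2$ of $K$. Apply Lemma 2 to these couples. It remains to bound the expected number of possible sets $\mathcal W$ contained in $\mathcal L$. We use the fact that $\widehat n$ has at most $(2n/y)^{2y}$ subsets of cardinality at most $2y$, for $1\leqslant y\leqslant n$.

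Let $2\leqslant w<W$. As $Z_{\mathcal W}$ contains $ab$, it can be chosen in at most $(4n/w)^{2w-2}$ ways, and then $S$ in at most $4^w$ ways. By (2), the contribution of this case is at most

$$\sum_{2\leqslant w<W}\frac{w^2}{n^2}\Big(\frac{Cw}\tau\Big)^w\leqslant\frac{C}{n^2\tau^2}\sum_{w\geqslant2}w^42^{-w}\leqslant\frac{Cp}\tau .$$

Let $w=W$. According to which term attains the minimum, the pair $(S,S-S')$ has at most $4^n$, $(n+1)^{4r+4}$ or $(2n+2)^{|K|}$ possible values, and $|S-S'|$ is at most $n$, $4r+4$ or $|K|$. In each case there are at most $C^W$ values and $|S-S'|\leqslant CW$. There are at most $(2n/W)^{2W}$ choices of $Z_{\mathcal W}$. By (2), for $c$ small the contribution is at most

$$\Big(\frac{CW}\tau\Big)^W\leqslant\Big(\frac{Cn}\tau\Big)^2\exp(-4(W-2))\leqslant\frac C{n^2\tau^2}=\frac{Cp}{\tau}.\qquad\square$$

## 5. Inference from a nucleus

We turn to the opposite direction. As usual in bootstrap percolation [1], a rare local configuration will start a growth that then sustains itself. In Sections 5–7, unless stated otherwise, $1\leqslant\tau\leqslant n$ and $u=\lceil5\log_2n\rceil$.

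Call $\mathcal L$ *$u$-dense* if, for every couple $(ij|K)$ and every $u$-element set $V$ disjoint from $ijK$, it contains $(ij|KV')$ for some $V'\subseteq V$. This fails with probability at most $n^23^n\exp(-p2^u)\leqslant\exp(-n^2/2)$.

Fix $A\subseteq\widehat n$. For $T$ disjoint from $A$ and $ij\subseteq T$, write $[ij;T]=(ij|A(T-ij))$. Rule (1) becomes

$$[ij;T],\ [ik;T-j]\ \Longrightarrow\ [ik;T],\ [ij;T-k].\tag{3}$$

The set $T$ is *full* (over $A$) once all couples $[ij;T]$ are present. Sets with fewer than two elements are always full. Three observations will be used repeatedly.

**(F1)** *If $[ij;T]$ is present and $T-i$, $T-j$ are full, then $T$ is full two steps later.* The first conclusion of (3) gives all $[ik;T]$. Applied to $[ki;T]$ and $[kl;T-i]$, it then gives all $[kl;T]$.

**(F2)** *Let $ij\subseteq T$ and let $V$ be disjoint from $AT$. If $[ij;TV]$ is present and all sets between $T-j$ and $TV-j$ are full, then $[ij;T]$ is present $|V|$ steps later.* The second conclusion of (3) removes the elements of $V$ one by one.

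**(F3)** *Let $\mathcal L$ be $u$-dense, $j\in T$, and let $V$ be a $u$-element set disjoint from $AT$. If all sets between $T-j$ and $TV-j$ are full, then $T$ is full $u+1$ steps later.* Density and (F2) give all $[ij;T]$, and (3) then gives all $[ik;T]$.

**Lemma 3.** *Let $X$ be disjoint from $A$ and $|X|\geqslant mu$. There is a set of at most $mu^2$ couples $[ij;T]$, $T\subseteq X$, called a nucleus, with the following property. If a $u$-dense set $\mathcal L$ contains it, then after $Cmu^2$ steps every $T\subseteq X$ with $|X-T|\leqslant m-2$ is full over $A$.*

*Proof.* The map $(ij|AK)\mapsto(ij|A(X-ijK))$ preserves (1) and density among the couples under consideration. It therefore suffices to make all $T\subseteq X$ with $|T|\leqslant m$ full.

Rename elements so that $J=\{1,\dots,mu\}\subseteq X$. Take the couples

$$[xj;\{x,x+1,\dots,j\}],\qquad x\leqslant u,\quad x<j\leqslant mu.$$

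Suppose all subsets of $\{1,\dots,j-1\}$ are full, and consider the sets $T\subseteq\{1,\dots,j\}$ with $j\in T$ and $|T|\geqslant2$. Those missing at least $u$ elements of $\{1,\dots,j\}$ become full in $u+1$ steps by (F3). For each of the others, $x=\min T\leqslant u$, and (F2) gives $[xj;T]$ within $u$ steps. By (F1), the sets missing $u-1,u-2,\dots,0$ elements then become full in turn. Hence all subsets of $J$ are full after $mu(3u+1)$ steps.

Next let $\mathcal D_s$ consist of the sets $T\subseteq X$ with $|T-J|=s$ and $|J-T|\geqslant su$. The members of $\mathcal D_0$ are full. If those of $\mathcal D_s$ are full, then (F3), with $j\in T-J$ and $V\subseteq J-T$, makes those of $\mathcal D_{s+1}$ full in $u+1$ steps. Every set of cardinality at most $m$ belongs to some $\mathcal D_s$ with $s\leqslant m$. $\square$

## 6. Inference of the next level

Observation (F3) takes in a new element at the price of $u$ levels. The next lemma recovers these levels. It is here that the scale $\tau$ enters the growth.

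We may assume that $\mathcal L$ contains three independent random sets $\mathcal L_0,\mathcal L_1,\mathcal L_2$, each of density $q=p/3$.

**Lemma 4.** *Let $X$ be disjoint from $A$, and let $b=|X|-s\geqslant n/6$, where $s\geqslant C\tau u^2$. Except with probability $\exp(-cs^2/(\tau u))$, the inference from $\mathcal L_1\cup\mathcal L_2$ and all couples $[ij;T]$ with $T\subseteq X$, $|T|=b$, makes all $(b+1)$-element subsets of $X$ full within $7u$ steps.*

*Proof.* We first describe an exploration that will be used twice. Let $b'\in\{b+1,b+2\}$. Suppose that for each $b'$-element set $T\subseteq X$ a set $G(T)\subseteq T$ is given, with $|G(T)|\geqslant|T|/2$, such that $T-i$ is full for every $i\in G(T)$. Let $\mathcal S$ be a nonempty family of at most $n$ such sets $T$, all disjoint from some $Q\subseteq X$ with $|Q|\geqslant s/3$. We claim that adding a fresh random set $\mathcal L'$ of density $q$ makes some member of $\mathcal S$ full within $3u+2$ steps, except with probability

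$$\exp\big(-cs|\mathcal S|/(\tau u)\big).\tag{4}$$

Split $Q$ into blocks $Q_1,\dots,Q_u$, each of cardinality at least $s/(6u)$. Put $\mathcal S_0=\mathcal S$ and

$$\mathcal S_g=\{\,Tk-j\,;\ T\in\mathcal S_{g-1},\ k\in Q_g,\ i<j\text{ in }G(T),\ [ij;Tk]\in\mathcal L'\,\}.$$

The top of a couple examined at stage $g$ meets $Q_g$ exactly in $k$ and misses all later blocks. So no couple is examined twice.

At least $cn^2s|\mathcal S_{g-1}|/u$ couples are examined at stage $g$. Each proposes a single set $Tk-j$, and a given set is proposed by some number $y\leqslant n^2$ of them. Since $qn^2\leqslant1$, that set enters $\mathcal S_g$ with probability at least $yq/2$, independently of the other sets. The conditional mean of $|\mathcal S_g|$ is thus at least $\mu|\mathcal S_{g-1}|$, where $\mu=cs/(\tau u)$ exceeds a large multiple of $u$. By the Chernoff bound, the cardinality at least doubles at every stage, except with probability $u\exp(-\mu|\mathcal S|/8)$.

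In that case $|\mathcal S_u|\geqslant n^5$. Choose a pair $ij\subseteq G(T)$ for each $T\in\mathcal S_u$. The couples $[ij;T]$ have not been examined, their tops being smaller. One of them is in $\mathcal L'$ except with probability $\exp(-n^2/3)$, and then its top becomes full by (F1). Finally, if $Tk-j$ is full and $[ij;Tk]\in\mathcal L'$ with $ij\subseteq G(T)$, then (3) gives $[ij;T]$ and (F1) makes $T$ full. Fullness thus returns to $\mathcal S_0$, at three steps per stage. The two failure probabilities sum to at most (4), proving the claim.

Apply the claim first with $b'=b+1$, $G(T)=T$ and $\mathcal L'=\mathcal L_1$. For each $(b+2)$-element set $U\subseteq X$ and each $Z\subseteq U$ with $|Z|\geqslant|U|/2$, take $\mathcal S=\{U-i\,;\,i\in Z\}$ and $Q=X-U$. There are at most $3^n$ choices, and $|\mathcal S|\geqslant n/12$. Hence all of them succeed except with probability $\exp(-csn/(\tau u))$. Let $G(U)$ consist of those $i\in U$ for which $U-i$ is now full. Then $|G(U)|\geqslant|U|/2$ for every $U$.

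Condition on $\mathcal L_1$ and apply the claim with $b'=b+2$, these sets $G(U)$ and $\mathcal L'=\mathcal L_2$. For each $(b+1)$-element set $T\subseteq X$, split $X-T$ into parts $Q,Q'$ of cardinality at least $s/3$, and take $\mathcal S=\{Tk\,;\,k\in Q'\}$. There are at most $n^s$ sets $T$, so all succeed except with probability $\exp(-cs^2/(\tau u))$.

Now each $T$ has a full extension $U=Tk$. Take $j\in G(U)-k$ and $i\in T-j$. Rule (3) gives $[ij;T]$, and (F1) makes $T$ full. Altogether $6u+7\leqslant7u$ steps were used. $\square$

## 7. Typical semigraphoid inference

The two mechanisms together carry a band of full sets from a nucleus to a prescribed couple.

**Lemma 5.** *Let $C\tau u^2\leqslant t\leqslant cn/u^3$ and $n/4\leqslant|K|\leqslant3n/4$. Then $(ab|K)$ is inferred within $Ctu^5$ steps, except with probability $\exp(-ct^2/(\tau u))$.*

*Proof.* Put $m=t+u+2$. Choose $Y\subseteq K$ with $|Y|=mu^3+u\leqslant n/20$, and a $t$-element set $Q$ disjoint from $abK$. Let $X=(K-Y)abQ$.

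For every $A\subseteq Y$ fix a nucleus as in Lemma 3. These nuclei are pairwise disjoint, and each is contained in $\mathcal L_0$ with probability at least $q^{mu^2}\geqslant2^{-mu^3}$. Except with probability $\exp(-2^u)$, one of them is contained in $\mathcal L_0$, say the one for $A_0$. Condition on $\mathcal L_0$, and fix a chain from $A_0$ to $Y$ that adds one element at a time.

Say that $A$ is *reached* when all $T\subseteq X$ with $t\leqslant|X-T|\leqslant t+u$ are full over $A$. If $\mathcal L$ is $u$-dense, $A_0$ is reached in $Cmu^2$ steps.

Suppose $A$ is reached and $Aj$ is next in the chain. For $T\subseteq X$ with $|X-T|=t+u$, apply (F3) to $Tj$, with $V\subseteq X-T$. Then $Tj$ is full over $A$, and in particular $T$ is full over $Aj$. Now Lemma 4 over $Aj$, applied with $s=t+u,\dots,t+1$, shows that $Aj$ is reached. This takes at most $u+1+7u^2$ steps.

So $Y$ is reached within $Ctu^5$ steps, and over $Y$ we have $[ab;X-Q]=(ab|K)$. Lemma 4 was used at most $nu$ times, along a chain independent of $\mathcal L_1,\mathcal L_2$. Since $u^3\leqslant t^2/(\tau u)\leqslant n^2/u$, the sum of all failure probabilities, including that of density, has the stated form. $\square$

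Let $h_{\mathcal L}$ be the least $r$ for which $\mathcal L^{(r)}$ contains half of $\mathcal R(\widehat n)$. Any other fixed proportion between zero and one would give the same bounds.

**Theorem 2.** *Let $Cn^{-3}\ln^7n\leqslant p\leqslant n^{-2}$. Then whp:*

(i) *$c\tau/\ln n\leqslant h_{\mathcal L}\leqslant C\tau\ln^7n$, and a proportion $1-o(1)$ of all couples is inferred within $C\tau\ln^7n$ steps;*

(ii) *every couple $(ij|K)$ with $C\tau\ln^2n\leqslant|K|\leqslant n-C\tau\ln^2n$ is inferred within $Cn\ln^2n$ steps.*

*If instead $p\geqslant Cn^{-2}\ln^3n$, then whp $\mathfrak c(\mathcal L)=\mathcal R(\widehat n)$ and $s_{\mathcal L}\leqslant Cn\ln^2n$.*

*Proof.* All but a vanishing proportion of couples have level between $n/4$ and $3n/4$. Lemma 5 with $t=C\tau u^2$ and Markov's inequality give the upper bounds in (i). By Theorem 1, the expected proportion of couples present after $\lfloor c\tau/\ln n\rfloor$ steps is $O(p)$, which gives the lower bound.

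For (ii) take $t=cn/u^3$. The assumption on $p$ makes the failure probability in Lemma 5 at most $4^{-n}$. So whp all couples of levels between $n/4$ and $3n/4$ are inferred within $Cnu^2$ steps. Then use Lemma 4 with $X=\widehat n$ and $A=\emptyset$, level after level, as long as $s\geqslant C\tau u^2$. This takes at most $7nu$ steps and fails with probability at most $n\exp(-cu^3)$. The low levels follow by duality.

For the last assertion, apply (ii) to a random subset of $\mathcal L$ of density $n^{-2}$. Among the sets $T$ with $|T|\geqslant n/2$, only those missing $O(\ln^2n)$ elements may remain not full. There are $\exp(O(\ln^3n))$ of them, and each is the top of a couple of $\mathcal L$ except with probability $\exp(-pn^2/3)$. Whp all of them are such tops, and (F1) makes them full at two steps per level. Duality completes the proof. $\square$

Theorem 1 shows that the range of levels in (ii) is right up to powers of $\ln n$. A couple with $|K|+1\leqslant c\tau/\ln n$, or the dual of one, belongs to $\mathfrak c(\mathcal L)$ only with probability $O(p)$.

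The conditional independences of any random vector form a semigraphoid. Everything inferred in Theorem 2 is therefore also a probabilistic consequence of $\mathcal L$. Theorem 1, on the other hand, concerns rule (1) only.

Open problem. *What is the exact order of the threshold between $n^{-3}$ and $n^{-3}\ln^7n$? Does probabilistic implication have the same exponent?*

## 8. Inferences in graphoids and their duals

Consider the equivalence

$$(ij|kL),\ (ik|jL)\iff(ij|L),\ (ik|L).\tag{5}$$

*Graphoids* are semigraphoids closed under $\Rightarrow$ (intersection). Their duals are closed under $\Leftarrow$ (composition), and *compositional graphoids* are closed under both. The exponentially long inference of [7] is unaffected by adding (5). For random sets the effect is large.

**Theorem 3.** *Let $p=2^{-\gamma\sqrt n}$ with $\gamma>0$ fixed.*

(i) *The smallest graphoid containing $\mathcal L$ has whp a proportion $o(1)$ of all couples if $\gamma>1$, and a proportion $1-o(1)$ if $\gamma<1$. The same holds for duals of graphoids.*

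(ii) *The smallest compositional graphoid containing $\mathcal L$ has whp a proportion $o(1)$ of all couples if $\gamma>\sqrt2$, and equals $\mathcal R(\widehat n)$ whp if $\gamma<\sqrt2$.*

The closest earlier results concern two-neighbour bootstrap percolation on the vertices of the cube, whose threshold has order $n^{-2}2^{-2\sqrt n}$ by [3], [4]. The growth and merging of subcubes below follow those papers. For a percolation treatment of another inference rule, transitivity, see [6].

*Proof.* Put $\ell=\gamma\sqrt n$. By duality it suffices in (i) to consider (1) together with composition.

**Growth.** As in [7], write $(i,J|K)_\star=\{(ij|KJ')\,;\ j\in J,\ J'\subseteq J-j\}$. Suppose the closure contains this set and a couple $(ik|KJ')$ with $J'\subseteq J$ and $k\notin J$. Then (1) removes the elements of $J'$, giving $(ik|K)$, and repeated composition gives $(i,Jk|K)_\star$.

Let $m=\lceil\ell+3\log_2n\rceil$. Whp $\mathcal L$ is $m$-dense. Fix $i$ and $J=k_1\dots k_m$ not containing $i$. Call a set $K$ disjoint from $iJ$ a *germ* if, for every $s\leqslant m$, some $(ik_s|KJ')$ with $J'\subseteq k_1\dots k_{s-1}$ belongs to $\mathcal L$. Different sets are germs independently, with probability at least

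$$\prod_{s\leqslant m}\tfrac12\min\{1,2^{s-1-\ell}\}=2^{-\ell^2/2-O(\sqrt n)}.$$

A germ puts $(i,J|K)_\star$ into the closure, and density then extends it to $(i,\widehat n-iK|K)_\star$.

Let $\gamma<1$ and consider $(ij|K_0)$ with $\big||K_0|-n/2\big|\leqslant n^{2/3}$. Almost all couples satisfy this condition. Choose $J$ disjoint from $iK_0$. Whp some subset of $K_0$ is a germ, so the couple is inferred. Markov's inequality gives the second half of (i).

If $\gamma<\sqrt2$, then whp every $i$ has some germ $K$. For $k\in K$, density provides $(ik|(K-k)J')$ with $J'\subseteq J$. Rule (1) and $(i,\widehat n-iK|K)_\star$ enlarge its conditioning set to $\widehat n-ik$. Thus all couples of the highest level are inferred, and intersection gives all the others.

**Groups.** The *cube* of a set of couples is the smallest subcube containing their squares. A single couple is a *group*, and so is the union of two disjoint groups whose cubes share an edge. The cube of a group of $w$ couples has dimension at most $w+1$.

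Let $2^na_w$ be the number of such groups in $\mathcal R(\widehat n)$. By symmetry, a given vertex lies in the cubes of at most $2^{w+1}a_w$ of them. Hence $a_1\leqslant n^2$ and

$$a_w\leqslant2^{w+2}\sum_{0<v<w}a_va_{w-v}.$$

Since $v(w-v)\geqslant w-1$, induction gives $a_w\leqslant n^{4w-2}2^{w(w+1)/2}$ for $w\leqslant n$. For $w\leqslant\ell$, the expected number of groups of $w$ couples in $\mathcal L$ whose cube contains a given vertex is therefore at most $\theta^w$, where $\theta=n^52^{-\ell/2}$.

Given $\mathcal L'\subseteq\mathcal L$, start from single couples and merge groups as long as possible. The two premises of any rule in (1) or (5) share an edge, and the cube they span contains the conclusions. So the squares lying in the final cubes form a compositional graphoid.

The first group with at least $\ell$ couples, if there is one, arises from two disjoint groups with fewer than $\ell$ couples each, whose cubes share a vertex. For a given vertex this has probability at most

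$$\ell^2\theta^\ell=2^{-\gamma^2n/2+o(n)}.\tag{6}$$

Moreover, a given couple lies in the cube of a group of fewer than $\ell$ couples of $\mathcal L$ with probability at most $\sum_{w\geqslant1}\theta^w=o(1)$. For $\gamma>\sqrt2$, take $\mathcal L'=\mathcal L$ and sum (6) over all vertices. This completes (ii).

**A barrier for composition.** Let $\gamma>1$ and $\rho=n^{2/3}$, and fix $(ab|K)$ with $|K|\leqslant n/2+\rho$. Let $\mathcal L'$ consist of the couples of $\mathcal L$ whose bottoms have at most $3\rho$ elements outside $K$. Only vertices with at most $4\rho$ elements outside $K$ are relevant in (6), and there are $2^{n/2+o(n)}$ of them. So whp all final groups have fewer than $\ell$ couples.

Let $\mathcal D$ be the smallest hereditary family that contains $K$, and contains the largest vertex of a final cube whenever it contains the smallest. Suppose a member of $\mathcal D$ has more than $3\rho$ elements outside $K$. Then there is a sequence of distinct final groups in which the smallest vertex of the first cube is a subset of $K$, and that of each later cube is a subset of the largest vertex of its predecessor. A group of $v$ couples adds at most $2v$ elements, so after truncation the sequence has $w$ couples, $\rho\leqslant w\leqslant2\rho$.

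The sizes of the groups can be chosen in at most $2^w$ ways. For each of the at most $2n$ elements present initially or added on the way, counted with repetitions, specify when it is next deleted, if ever. This can be done in at most $(w+1)^{2n}$ ways, and it determines the smallest vertex of each cube from the preceding groups. The groups are disjoint, so the expected number of sequences is at most

$$\sum_{\rho\leqslant w\leqslant2\rho}2^w(w+1)^{2n}\theta^w\leqslant\exp\big(Cn\ln n-cn^{7/6}\big)=o(1).$$

Thus whp all couples of $\mathcal L$ with bottom in $\mathcal D$ belong to $\mathcal L'$.

Let $\mathcal M$ consist of the squares in final cubes and the couples with bottom outside $\mathcal D$. Then $\mathcal L\subseteq\mathcal M$. Consider an instance of (1) or of composition with premises in $\mathcal M$. If $L\notin\mathcal D$, the conclusions have bottoms outside $\mathcal D$. If $L\in\mathcal D$, the premise $(ik|L)$ lies in a final cube, whence $kL\in\mathcal D$. The other premise then lies in a final cube as well, and so do the conclusions. Hence $\mathcal M$ contains the closure of $\mathcal L$.

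As $K\in\mathcal D$, the couple $(ab|K)$ belongs to $\mathcal M$ only if it lies in a final cube, which has probability $o(1)$. Markov's inequality completes (i). $\square$
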